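# A Spectral Threshold for Generalization in Asynchronous and Semi-Asynchronous Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous gradient methods keep reducing the training loss under severe delays, but much less is known about when they generalize. We answer this question for $L$-smooth convex losses. Connect two gradient computations when they overlap in time, and let $\rho$ be one plus the spectral radius of the resulting graph. On every delay schedule, a step size $\eta<2/(L\rho)$ gives the optimal $O(N^{-1/2})$ excess risk from $N$ samples. On periodic schedules this threshold is exact, after a correction when several computations read the same iterate. Above it, there is a problem in dimension $O(N)$ on which every iterate and every average of iterates has excess risk $\Omega(1/\log^2N)$. This order cannot be improved in general. The same threshold governs the variance-reduced method SYNTHESIS with any fixed round pattern. For $P$ identical workers with exponential computing times, the threshold is exactly $2/(L(2P-1))$. Two workers suffice to make the gap between the step sizes that converge and those that generalize arbitrarily large.

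## 1 Introduction

In asynchronous training, a server applies each gradient on arrival, although the model has changed since the worker read it. Convergence theory has become steadily more optimistic about this staleness. Early analyses required step sizes inversely proportional to the maximum delay. That dependence was removed first with delay-adaptive steps [5, 6] and recently with constant steps [7].

Liu, Zhang and Liu [1] asked whether such methods also generalize. For their semi-asynchronous method SYNTHESIS, they lifted the difference between two runs to a linear control system. This argument needs a quadratic loss, and their bound for general losses does not vanish as $N$ grows. This leaves a basic question: **which delays and step sizes allow asynchronous training to generalize?**

Our key observation is that stale gradients can amplify a perturbation when the Hessian rotates along the trajectory, even at step sizes that are safe for every quadratic. Whether they can do so depends on one eigenvalue of the graph of overlapping computations. We then show that any amplification that repeats can be turned into overfitting. We obtain the following results.

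- **A guarantee for every schedule (Theorem 1).** Below the spectral threshold, asynchronous training matches the stability and excess risk of synchronous gradient descent. No separate bound on the delay is needed. With $P$ workers, the steps $\alpha/(L(P+\text{delay}))$ are safe on every schedule if $\alpha<2$, and the constant 2 is exact.

- **A sharp transition (Theorem 2).** On periodic schedules, the dimension-free sample complexity jumps at the threshold from $O(\epsilon^{-2})$ to $\exp(\Omega(\epsilon^{-1/2}))$. Early stopping, averaging and path-integrated variance reduction do not prevent the jump.

- **Unknown and random schedules (Theorem 3).** If $\eta L(2P-1)>2$, a single problem defeats all $P$-worker schedules with a given delay bound. This constant is exact for exponential computing times.

- **Convergence without generalization (Theorem 4).** For every $\eta\le1/(2L)$, there is a two-worker schedule that converges on all smooth convex objectives and still overfits. In a range of step sizes, its sample complexity is exactly $\exp(\Theta(\epsilon^{-1/2}))$.

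Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 treat distributed and shared memory. Section 6 computes examples and Section 7 concludes. The appendices contain complete proofs.

## 2 Related Work and Preliminaries

**• Asynchronous optimization.** Our energy identity is a form of the perturbed-iterate expansion of Mania et al. [4]. Delay-adaptive steps appear in [5, 6], and delayed variance reduction is studied in [1, 8]. Apart from [1], these works bound the training error or draw fresh samples at every step. We study reuse of a fixed dataset.

**• Stability and generalization.** An algorithm is *$\epsilon'$-uniformly stable* if replacing one sample changes its expected loss at any test point by at most $\epsilon'$ [2]. Without delays, steps of size at most $2/L$ are stable on smooth convex losses [3]. Stability bounds under delay appear in [1, 9, 10, 11], and for sequential SVRG in [12]. These give sufficient conditions, and [10] concerns quadratics. We know of no earlier exact threshold or matching population-risk lower bound under delay.

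**• Contractivity.** Our matrix condition is the asynchronous counterpart of algebraic stability and circle contractivity for Runge–Kutta methods [13, 14], which were applied to convex gradient systems in [15]. Testing such conditions with small imaginary coefficients is also classical. Our contribution is to show that the condition decides statistical performance.

**• Lower bounds.** Attia and Koren [16] used Hessians that vary along a trajectory to prove that Nesterov's method is exponentially unstable. Instability alone does not imply overfitting. Overfitting by full-batch methods is known for non-smooth convex losses [18, 19]. We borrow nearly orthogonal codewords from Feldman [17] and the idea of recording the dataset in the iterate from [19].

## 3 System Model, Problem Formulation and Basic Assumptions

The dataset $\mathcal S=(\xi_1,\dots,\xi_N)$ is drawn i.i.d. from a distribution $\mathcal D$. The population risk is $F(x)=\mathbb Ef(x,\xi)$, with minimum $F^*$. We write $F_B$ for the average loss on a batch $B$, and $F_{\mathcal S}$ for the empirical risk. A *problem* is a pair $(f,\mathcal D)$ that satisfies the first two assumptions below.

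**Assumption 1 (Smooth Convex Losses).** Each $f(\cdot,\xi):\mathbb R^d\to\mathbb R$ is convex, $L$-smooth and $M$-Lipschitz.

**Assumption 2 (Bounded Initial Distance).** $F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

**Assumption 3 (Data-Independent Schedule).** Delays, step sizes and batch indices are fixed in advance, unless we explicitly draw them at random, independently of the data.

The letters $c,C$ denote positive constants that do not depend on $N$ or $d$.

## 4 The Spectral Threshold: Distributed Memory

### 4.1 Algorithm Description

Number the gradient computations, or *jobs*, in the order in which the server applies them. Job $k$ has delay $\tau(k)\in\{0,\dots,k\}$ and reads the iterate with index $r(k)=k-\tau(k)$. With step sizes $\eta_k>0$, the update and the output after $K$ jobs are

$$x_{k+1}=x_k-\eta_kv_k,\qquad \bar x=\frac1T\sum_{k<K}\eta_kx_{r(k)},\qquad T=\sum_{k<K}\eta_k.\tag{1}$$

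**1) Update directions.** A *batch gradient* is $v_k=\nabla F_{B_k}(x_{r(k)})$, where $B_k$ is a set of $b$ indices. This includes full gradients ($b=N$) and gradients of the workers' local datasets.

The *path-integrated estimator* works in rounds of $q$ jobs separated by barriers:

$$v_k=\nabla F_{B_k}(x_{r(k)})-\nabla F_{B_k}(x_{\rm old})+v_{\rm old}.\tag{2}$$

Here $B_k$ consists of $b$ fresh uniform draws from the whole dataset. The pair $(x_{\rm old},v_{\rm old})$ is selected by a fixed rule. It is either the first iterate of the round with its full gradient, or $(x_{r(i)},v_i)$ for an earlier job $i$ of the round. Always taking the former gives asynchronous SVRG. Taking the same worker's previous job gives the SYNTHESIS recursion.

**2) Schedules.** In a *$P$-worker schedule*, $P$ jobs read $x_0$, and each later iterate is read only by the worker that has just delivered.

A schedule is *periodic* if $\tau(k)=\min\{k,\bar\tau(k)\}$, the sequence $(\bar\tau(k),\eta_k)$ has some period $q$, and one of the following holds:

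- *Semi-asynchronous:* $\bar\tau(k)\le k$ for all $k$, so a barrier occurs every $q$ jobs.
- *Fully asynchronous:* the numbers $k-\bar\tau(k)$ are distinct.

**3) The concurrency graph.** Join jobs $i<k$ if $r(k)\le i$, that is, if job $k$ does not see update $i$. For a finitely supported real sequence $y$, define

$$Q(y)=\sum_k\eta_k^2y_k^2+2\sum_k\sum_{i=r(k)}^{k-1}\eta_i\eta_ky_iy_k,\qquad \Lambda=\sup_{y\ne0}\frac{Q(y)}{\sum_k\eta_ky_k^2}.\tag{3}$$

For a constant step, $\Lambda=\eta\rho$, where $\rho$ is one plus the spectral radius of the graph.

Call $y$ *admissible* if $y_i=y_k$ whenever $r(i)=r(k)$. Let $\Lambda_0\le\Lambda$ be the supremum in (3) over admissible $y$. On a periodic schedule, shifting $y$ by a multiple of $q$ preserves its quotient and its admissibility. In the fully asynchronous case a large shift makes every $y$ admissible, so $\Lambda_0=\Lambda$.

### 4.2 Generalization Performance Analysis

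Let $\omega=\max_i\sum_{k<K:\,i\in B_k}\eta_k/b$ be the largest total weight given to one sample. For full gradients, $\omega=T/N$.

**Theorem 1 (Arbitrary Schedules).** *Run (1) with batch gradients on any schedule with $\gamma:=1-L\Lambda/2\ge0$.*

*(i) The iterates $x_0,\dots,x_K$ and $\bar x$ are $\big(4M^2\omega+2M^2/(Lb)\big)$-uniformly stable.*

*(ii) If $\gamma>0$, then*

$$\mathbb EF(\bar x)-F^*\le\frac{R^2}{\gamma T}+\frac{8M^2\omega}{\gamma}+\frac{8M^2}{\gamma^2Lb}.$$

**Remark 1.** If $\omega=O(T/N)$ and $b\ge\sqrt N$, then $T\asymp\sqrt N$ gives the optimal order $N^{-1/2}$.

In a $P$-worker schedule, job $k$ has $\tau(k)$ earlier neighbors and at most $P-1$ later ones. Hence $\Lambda\le\sup_k\eta_k(P+\tau(k))$, and the rule

$$\eta_k=\frac{\alpha}{L(P+\tau(k))}\tag{4}$$

has $L\Lambda\le\alpha$. The mean delay is at most $P-1$, so Jensen's inequality gives $T\ge\alpha K/(L(2P-1))$. On a periodic $P$-worker schedule, taking $y_k=1/\eta_k$ on a long interval shows that $L\Lambda=\alpha$. By the next theorem, $\alpha=2$ is therefore the exact limit on each such schedule.

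**Theorem 2 (Sharp Threshold).** *Fix $L,M,R$ and a periodic schedule. Use full gradients or, if the schedule is semi-asynchronous, the estimator (2) with $b\ge\sqrt N$. The following hold for all large $N$.*

*(i) If $L\Lambda_0<2$, there is $K=\Theta(\sqrt N)$ such that every problem, in every dimension, satisfies $\mathbb EF(\bar x)-F^*\le C/\sqrt N$.*

*(ii) If $L\Lambda_0>2$, there is a problem with $d\le CN$ such that, for every dataset,*

$$F(x)-F^*\ge\frac{c}{\log^2N}\qquad\text{for all }x\in\operatorname{conv}\{x_0,x_1,\dots\}.$$

*Part (ii) also holds for batch gradients if a fixed number of initial batches cover the dataset.*

**Remark 2.** Part (ii) covers every stopping and averaging rule, even one that knows $F$. It also holds when the batches in (2) are drawn from local datasets. The constants depend on the schedule and on $L,M,R$.

*Proof Sketch of Theorems 1 and 2.* The squared distance between two runs changes by $Q$, evaluated at their gradient differences, minus a term supplied by convexity. If $L\Lambda\le2$, convexity wins. Otherwise, a violating sequence $y$ prescribes small rotations that lengthen a planar vector in every block of jobs.

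We realize these rotations with one convex loss. A coordinate serves as a clock, and tiny linear terms record the dataset. The record selects a codeword of polynomially small length. After $O(\log N)$ steps, its length is of order $1/\log N$. Unseen samples penalize this codeword, and training samples do not. Appendices A–C give the details. ∎

The problem in Theorem 2 depends on the schedule. The next result removes that dependence. Call the workers *memoryless* if each delivery comes from an independent, uniformly chosen worker. This is the schedule produced by i.i.d. exponential computing times.

**Theorem 3 (Unknown and Random Schedules).** *Fix $L,M,R,P$ and a constant step $\eta$, and use full gradients.*

*(i) If $\gamma:=1-\eta L(2P-1)/2>0$, then the bound of Theorem 1(ii) holds for memoryless workers.*

*(ii) Suppose $\eta L(2P-1)>2$, $N$ is large, and $P\le\Delta\le\log N$. There is one problem with $d\le CN$ such that*

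$$F(x)-F^*\ge\frac{c}{\Delta^6\log^2N}\qquad\text{for all }x\in\operatorname{conv}\{x_0,x_1,\dots\},$$

*for every dataset and every $P$-worker schedule with delays at most $\Delta$. For memoryless workers, this holds with $\Delta=\lceil2P\log\log N\rceil$ and probability $1-o(1)$.*

**Remark 3.** The constants in (ii) do not depend on $\Delta$. Part (ii) also applies when each worker uses the gradient of its local dataset.

### 4.3 Convergence Performance Beyond the Threshold

The *straggler schedule* has two workers and rounds with delays $0,\dots,0,\Delta$. The fast worker takes $\Delta\ge3$ consecutive steps. The slow worker then delivers a gradient computed at the start of the round.

**Theorem 4 (Convergence Without Generalization).** *Use the straggler schedule with full gradients and a constant step $\eta\le1/(2L)$. Then $\Lambda_0=\eta(3+\sqrt{2\Delta-1})/2$, and the following hold.*

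*(i) On every $L$-smooth convex objective $\Phi$ that has a minimizer, $\Phi(\bar x)-\Phi^*=O(1/K)$. Moreover, uniformly in $\Delta$,*

$$\sum_k\|\nabla\Phi(x_{r(k)})\|^2\le8(\Phi(x_0)-\Phi^*)/\eta.$$

*(ii) If*

$$\frac4{3+\sqrt{2\Delta-1}}<\eta L\le\frac1{18\log_2^2(2\Delta)},$$

*then the worst-case expected excess risk under the best stopping time is $\Theta(1/\log^2N)$.*

**Remark 4.** The interval in (ii) is nonempty for large $\Delta$, so the order in Theorem 2(ii) cannot be improved in general. Any fixed step size overfits once the slow worker is slow enough. Thus the maximum delay matters for generalization even where it does not restrict convergence.

## 5 The Spectral Threshold: Shared Memory

### 5.1 Algorithm Description

As in [1], job $k$ now writes a single coordinate $m_k$, drawn independently and uniformly from $\{1,\dots,d\}$:

$$[x_{k+1}]_{m_k}=[x_k]_{m_k}-\eta\,[\nabla F_{\mathcal S}(x_{r(k)})]_{m_k}.$$

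### 5.2 Generalization Performance Analysis

**Theorem 5 (Shared Memory).** *Let $\gamma=1-\frac{\eta L}2\big(1+\frac{\rho-1}d\big)\ge0$ and $\bar x=\frac1K\sum_{k<K}x_{r(k)}$. The conclusions of Theorem 1 hold with $b=N$, $T=\eta K/d$ and $\omega=T/N$.*

**Remark 5.** Overlapping jobs rarely write the same coordinate, so delays of order $d$ are harmless at steps of order $1/L$. The resulting statistical rate does not depend on $d$.

## 6 Worked Examples

The table lists exact thresholds for constant steps and full gradients.

| Schedule | Critical value of $\eta L$ |
|---|---|
| Synchronous rounds of $P$ jobs | $2/P$ |
| Fixed delay $\Delta$ | $2/(2\Delta+1)$ |
| $P$ memoryless workers | $2/(2P-1)$ |
| Straggler schedule | $4/(3+\sqrt{2\Delta-1})$ |

In the first row, the graph is a disjoint union of cliques. In the second, jobs are adjacent when $|i-k|\le\Delta$.

With a fixed delay, quadratics remain stable up to $\eta L=2\sin\frac{\pi}{4\Delta+2}$ [20]. Quadratic analysis therefore overestimates the safe step for every $\Delta\ge1$. At $\eta=1/(2L)$, a straggler that is 14 times slower already crosses the threshold. The step $1/(4L(\Delta+1))$ of [1] is always below it, since $\rho\le2\Delta+1$.

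## 7 Conclusion

For smooth convex losses, one eigenvalue of the concurrency graph separates optimal generalization from exponential sample complexity on periodic schedules. Convergence of the training loss does not reveal this boundary, but the rule (4) with $\alpha<2$ always stays below it.

Several cases remain open. We prove no converse for shared memory and no excess-risk bound exactly at the threshold. The positive results exclude data-dependent delays. Theorem 2 fixes the round pattern, so it does not cover round lengths that grow with $N$.

## A Generalization Analysis Below the Threshold

For vectors $g_k$, let $Q_K(g)$ be the form in (3) restricted to $k<K$, with inner products in place of products.

**Lemma 1 (Energy Identity).** *If $\delta_{k+1}=\delta_k-\eta_kg_k$, then*

$$\|\delta_K\|^2=\|\delta_0\|^2-2\sum_{k<K}\eta_k\langle g_k,\delta_{r(k)}\rangle+Q_K(g).$$

*Proof.* Expand $\|\delta_k-\eta_kg_k\|^2$, substitute $\delta_k=\delta_{r(k)}-\sum_{i=r(k)}^{k-1}\eta_ig_i$ in the cross term, and sum over $k$. ∎

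Applying (3) to each coordinate gives, for every $K$,

$$\|\delta_K\|^2\le\|\delta_0\|^2+2\sum_{k<K}\eta_k\Big[\frac{1-\gamma}L\|g_k\|^2-\langle g_k,\delta_{r(k)}\rangle\Big].\tag{5}$$

We use two further facts. Let $u$ be the difference of the gradients of an $L$-smooth convex function at two points that differ by $\delta$. Co-coercivity states that $\|u\|^2\le L\langle u,\delta\rangle$, or equivalently $\|2u/L-\delta\|\le\|\delta\|$. For $g=u+e$, it follows that

$$\frac{\|g\|^2}L-\langle g,\delta\rangle\le\Big\langle e,\frac{2u}L-\delta\Big\rangle+\frac{\|e\|^2}L\le\|e\|\Big(\|\delta\|+\frac{\|e\|}L\Big).\tag{6}$$

Also, for nonnegative numbers,

$$D^2\le D_0^2+2E(D+h)\quad\Longrightarrow\quad D\le D_0+2E+h.\tag{7}$$

### A.1 Proof of Theorem 1

*(i)* Run the method on two datasets that differ in sample $i$. Let $\delta_k$ and $g_k$ be the differences of the iterates and of the directions. Then $g_k=u_k+e_k$ as in (6), with $\|e_k\|\le(2M/b)\mathbf 1[i\in B_k]$. For $D=\max_{k\le K}\|\delta_k\|$, (5) and (6) give $D^2\le4M\omega\,(D+2M/(Lb))$. By (7),

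$$D\le\Gamma:=4M\omega+2M/(Lb).$$

Multiplying by $M$ proves (i).

*(ii)* Take $\delta_k=x_k-x^*$ and $g_k=v_k=u_k+\zeta_k$, where $\zeta_k=\nabla F_{B_k}(x^*)$. Young's inequality and co-coercivity give

$$(1-\gamma)\|v_k\|^2\le(1-\tfrac\gamma2)L\langle v_k-\zeta_k,\delta_{r(k)}\rangle+\tfrac2\gamma\|\zeta_k\|^2.$$

Substituting into (5) yields

$$\gamma\sum_k\eta_k\langle v_k,\delta_{r(k)}\rangle\le R^2-(2-\gamma)\sum_k\eta_k\langle\zeta_k,\delta_{r(k)}\rangle+\frac4{\gamma L}\sum_k\eta_k\|\zeta_k\|^2.\tag{8}$$

Since $\nabla F(x^*)=0$, we have $\mathbb E\|\zeta_k\|^2\le M^2/b$. Replacing $\xi_i$ by an independent copy makes $x_{r(k)}$ independent of $\xi_i$ and moves it by at most $\Gamma$. Averaging over $i\in B_k$ and using convexity,

$$|\mathbb E\langle\zeta_k,\delta_{r(k)}\rangle|\le M\Gamma,\qquad \mathbb E\langle v_k,\delta_{r(k)}\rangle\ge\mathbb EF(x_{r(k)})-F^*-M\Gamma.$$

Now (8) and Jensen's inequality bound the excess risk by $R^2/(\gamma T)+2M\Gamma/\gamma+4M^2/(\gamma^2Lb)$. This proves (ii). ∎

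### A.2 Proof of Theorem 2(i)

The fully asynchronous case follows from Theorem 1. In the semi-asynchronous case, let $K\asymp\sqrt N$ be a multiple of $q$ and put $\gamma=1-L\Lambda_0/2$.

*Full gradients.* Jobs with the same read have the same direction and lie in the same round. So (5) holds at every barrier. For neighboring datasets, let $D$ be the largest distance at a barrier up to time $K$. Within a round, smoothness gives $\|\delta_k\|\le C(D+1/N)$. Hence $D^2\le C(T/N)(D+1/N)$, and we may take $\Gamma=O(T/N)$. The argument of A.1(ii) now gives the rate.

It also gives $\sum_k\eta_k\mathbb E\langle v_k-\zeta_k,x_{r(k)}-x^*\rangle=O(1)$. By co-coercivity, the full-gradient run $x'$ therefore satisfies

$$\sum_{k<K}\mathbb E\|\nabla F_{\mathcal S}(x'_{r(k)})\|^2=O(1).\tag{9}$$

*Estimator (2).* Let $\delta_k=x_k-x_k'$ on the same dataset, and put

$$u_k=\nabla F_{\mathcal S}(x_{r(k)})-\nabla F_{\mathcal S}(x'_{r(k)}),\qquad e_k=v_k-\nabla F_{\mathcal S}(x_{r(k)}).$$

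Consider a round starting at time $n$, and condition on the past. By induction, all its directions have norm at most $C\|\nabla F_{\mathcal S}(x_n)\|$. Each $e_k$ is a sum of at most $q$ martingale differences, each with conditional variance at most $C\|\nabla F_{\mathcal S}(x_n)\|^2/b$. Thus

$$\mathbb Ee_k=0,\qquad\mathbb E\|e_k\|^2\le\frac Cb\big(\|u_n\|^2+\|\nabla F_{\mathcal S}(x'_n)\|^2\big).$$

Apply Lemma 1 to the round with $g=u+e$. Since $u$ is admissible, the terms without $e$ contribute at most $-(2\gamma/L)\sum\eta_k\|u_k\|^2$. The terms $\langle e_k,\delta_n\rangle$ have mean zero. Every remaining term is a bounded multiple of $\langle e_k,u_i\rangle$ or $\langle e_k,e_i\rangle$. For large $b$, Young's inequality gives

$$\mathbb E\|\delta_{n+q}\|^2\le\|\delta_n\|^2-c\sum_{k=n}^{n+q-1}\mathbb E\|u_k\|^2+\frac Cb\|\nabla F_{\mathcal S}(x'_n)\|^2.$$

Sum over rounds and use (9). The mean squared distance at each barrier is $O(1/b)$, and so is $\sum_k\mathbb E(\|u_k\|^2+\|e_k\|^2)$. Hence $\mathbb E\|\delta_k\|^2=O(1/b)$ for all $k\le K$. Finally, smoothness gives

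$$F(x)-F^*\le2(F(x')-F^*)+L\|x-x'\|^2.\tag{10}$$

Applying (10) to the two averages completes the proof. ∎

### A.3 Proofs of Theorems 3(i) and 5

For $b=N$, Section A.1 needs (5) only in expectation, with deterministic weights of total mass at most $T$ and deterministic read indices. One then takes $D=\max_k(\mathbb E\|\delta_k\|^2)^{1/2}$. We verify this form of (5) in both models.

*Memoryless workers.* Index the jobs by their start, so that their read indices are deterministic. The degree bound in Remark 1 gives $Q_K(g)\le\eta^2\sum_j\chi_j(P+\tau_j)\|g_j\|^2$, where $\chi_j$ indicates delivery among the first $K$ updates.

The delay $\tau_j$ is geometric with mean $P-1$. It is independent of $g_j$ and of the iterate that job $j$ reads. The event $\chi_j=1$ is an upper bound on $\tau_j$, so $\mathbb E[\chi_j\tau_j]\le(P-1)\mathbb E\chi_j$. Thus (5) holds in expectation with weights $\eta\,\mathbb E\chi_j$, which sum to $\eta K$. The same weights appear in Jensen's inequality for $\bar x$.

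*Shared memory.* Apply Lemma 1 to $E_kg_k$, where $E_k$ projects onto coordinate $m_k$. If $r(k)\le i<k$, then $(m_i,m_k)$ is independent of $(g_i,g_k)$. In expectation, the linear and diagonal terms therefore gain a factor $1/d$, and the cross terms gain $1/d^2$. This gives (5) with weights $\eta/d$ and the stated $\gamma$. ∎

## B From Amplification to Overfitting

Fix $L'\in(0,L)$ and take $x_0=0$. Suppose that $\eta_k\in[\eta_-,\eta_+]$. Suppose also that at each time $j$ at most $P$ jobs are *in flight*, meaning $r(k)\le j\le k$. Constants may depend on these parameters, on $L,M,R$, and on $C_0$ below.

**Definition 1 (Amplifier).** An amplifier consists of vectors $u_j\in\mathbb R^2$, indices $0<s<J\le\sqrt N$, and a positive nondecreasing sequence $p_j$ with $p_j=1$ for $j\ge J$. With $w_0=0$ and $w_{k+1}=w_k-\eta_ku_{r(k)}$, we require:

- **(A1)** $u_j=0$ outside $[s,J]$, and $|u_s|\le N^{-4}$. The jobs $k<s$ together use every sample.
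- **(A2)** $\langle u_j,w_j\rangle\ge|u_j|^2/L'$ for all $j\ne s$.
- **(A3)** $|u_j|,|w_j|\le C_0p_j$. For $k\ge2J$, $w_k$ equals a fixed unit vector.

Write $Z=\sum_{j\le J+1}p_j^2$.

**Lemma 2.** *Suppose an amplifier exists and $J$ exceeds a constant. Then there is a problem with $d=O(N)$ on which, for every dataset, every convex combination of iterates has excess risk at least $c/(ZJ^2)$. If one amplifier serves several $P$-worker schedules with a common constant step, then one problem serves them all.*

*Proof.* We build the loss at a convenient scale and rescale it at the end.

*Step 1) The clock.* Choose $\kappa\in(0,1]$ with $\kappa(1/L'+\eta_+P)\le\eta_-/4$. Define speeds $\sigma_j\in[1,1+\kappa]$ by

$$\sigma_{J+1}=1,\qquad\sigma_{j-1}=\sigma_j+\frac\kappa2\Big(\frac{p_j^2}Z+\frac1{J+1}\Big)\quad(1\le j\le J+1).$$

Let $t_0=0$ and $t_{k+1}=t_k+\eta_k\sigma_{r(k)}$ for $k\le J$. Put

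$$\beta_l=\frac{t_l+t_{l+1}}2+\frac1{L'},\qquad\ell_j(t)=\sum_{l=j}^J(\sigma_l-\sigma_{l+1})(\beta_l-t),\qquad t^*=8\eta_+J.$$

In particular, $\ell_{J+1}=0$. Suppose $|t-t_j-1/L'|\le\eta_-/4$. Then $t$ lies above each $\beta_l$ with $l<j$ and below each $\beta_l$ with $l\ge j$, by at least $\eta_-/4$. For distinct $i,j\le J+1$, this gives

$$\ell_j(t)-\ell_i(t)\ge\frac{\eta_-}4|\sigma_i-\sigma_j|\ge c_1\Big(\frac{p_ip_j}Z+\frac1J\Big).\tag{11}$$

For $j=J+1$, (11) also holds at all larger $t$.

If several $P$-worker schedules are given, use any one of them to define $t_j$. In each of them, the clock at time $j\le J+1$ equals $\eta(P\sigma_0+\sigma_1+\dots+\sigma_j)$ minus the contributions of the $P$ jobs in flight. So their clocks differ by at most $\eta P\kappa$. By the choice of $\kappa$, (11) applies in every case at the clock value plus $\sigma_j/L'$.

*Step 2) The loss.* Let $\mathcal D$ be uniform on $\{1,\dots,2N\}$. For each subset $A$ of this set, choose a unit vector $e_A\in\mathbb R^m$ so that distinct vectors satisfy $|\langle e_A,e_{A'}\rangle|\le1/(4C_0)$. By Hoeffding's inequality and a union bound, random sign vectors achieve this with $m=O(N)$.

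The variable is $x=(t,a,W)\in\mathbb R\times\mathbb R^{2N}\times\mathbb R^{2\times m}$. Let $\nu^2=c_2/Z$ for a small constant $c_2\le1$, and let $\vartheta=\eta_-N^{-3}/2$. Define

$$\phi_j=\nu\|W^\top u_j\|\quad(j\ne s),\qquad\phi_s=\max_A\Big\{N^{-4}\sum_{z\in A}(a_z-\vartheta)+\nu\langle W^\top u_s,e_A\rangle\Big\},$$

$$H(x)=(t^*-t)_++\max_{0\le j\le J+1}\{\ell_j(t)+\phi_j\},\qquad G(x)=\min_{x'}\Big\{H(x')+\frac{L'}2\|x-x'\|^2\Big\}.$$

The function $H$ is convex and $O(1)$-Lipschitz, and $H\ge(t^*-t)_+$. Its Moreau envelope $G$ is convex, $O(1)$-Lipschitz and $L'$-smooth. The optimality condition for the minimum gives

$$\nabla G(x)=g\iff g\in\partial H(x-g/L').\tag{12}$$

Let $\psi$ satisfy $\psi'(h)=N^{-2}\min\{1,(Nh-1)_+\}$. Let

$$\mathcal K_z=\operatorname{conv}\{\nu\,y\,e_A^\top:\ y\in\mathbb R^2,\ |y|\le C_0,\ z\in A\}.$$

Let $\Pi_z$ be the 1-smooth Moreau envelope of the Frobenius distance to $\mathcal K_z$. It increases with that distance, and equals half its square when the distance is at most 1. The loss is

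$$f(x,z)=G(x)+\sum_{z'}\psi(a_{z'})-N^{-2}a_z+(L-L')\Pi_z(W).$$

It is convex and $O(1)$-Lipschitz. It is $L$-smooth once $1/N\le L-L'$, because $\psi$ and $\Pi_z$ act on different blocks.

*Step 3) The trajectory.* Let $S$ be the set of values in the dataset. We show by induction that

$$W_j=\nu w_je_S^\top,\qquad\nabla G(x_j)=\big(-\sigma_j,\ N^{-4}\mathbf 1[j=s]\,\mathbf 1_S,\ \nu u_je_S^\top\big).\tag{13}$$

For $j>J+1$, we define $\sigma_j=\min\{1,L'(t^*-t)_+\}$, evaluated at $x_j$.

Assume (13) before time $j$. At those iterates $W\in\mathcal K_z$ for every $z\in S$, so $\nabla\Pi_z=0$. The gradients of the training losses thus differ only by constant vectors. Consequently (2) equals the full gradient, whatever its batches are. Every allowed direction agrees with $\nabla G$ in the $t$ and $W$ blocks. This proves the formula for $W_j$, and shows that the clock follows Step 1 and never decreases.

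A job that reads $a_z\ge2/N$ cannot increase $a_z$. After the last time that $a_z<2/N$, only the jobs then in flight can increase it. Hence $a_z\le2/N+P\eta_+N^{-2}\le3/N$.

Let $g$ be the claimed gradient in (13), and evaluate all pieces at $x_j-g/L'$. There $W=\nu(w_j-u_j/L')e_S^\top$, so

$$0\le\phi_i\le C\nu^2p_ip_j\quad(i\ne s),\qquad|\phi_s|\le CN^{-4}.$$

For small $c_2$, (11) shows that the maximum in $H$ is attained at index $\min\{j,J+1\}$. When $j>J+1$, (11) applies because the shifted clock is at least $\min\{t+1/L',t^*\}$. In all cases, the clock part of the active piece, including $(t^*-t)_+$, has subgradient $-\sigma_j$. Two cases remain.

- If $j\ne s$, then (A2) makes $W^\top u_j$ a nonnegative multiple of $e_S$. So $\nu u_je_S^\top$ is a subgradient of the active $\phi$ term.
- If $j=s$, then $w_s=0$. Until this time $a_z\le\eta_+sN^{-2}\le1/N$, so $\psi'$ has vanished. By (A1), $a_z\ge2\vartheta$ on $S$ and $a_z=0$ elsewhere. After the shift, $A=S$ maximizes the first term of $\phi_s$ with margin at least $N^{-4}\vartheta/2=\Omega(N^{-7})$. The second term is $O(N^{-8})$. So $A=S$ attains the maximum.

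In both cases $g\in\partial H(x_j-g/L')$, and (12) completes the induction.

Jobs that read $t\ge t^*$ do not move the clock. Hence $t\le t^*+2P\eta_+$ at all times. Also, $t\le t^*/2$ before time $2J$.

*Step 4) The risk.* The terms of $F$ that involve $a$ outside $G$ are minimized at some $a^*\in[1/N,2/N]^{2N}$. At $x^*=(t^*,a^*,0)$, (11) gives $H=G=0$, and every $\Pi_z$ vanishes. Thus $x^*$ minimizes $F$, $\|x^*\|\le t^*+1$, and

$$F(x)-F^*\ge G(x)+(L-L')\,\mathbb E_z\Pi_z(W).$$

Let $x$ be a convex combination of iterates, with total weight $\lambda$ on times before $2J$.

- If $\lambda>1/(2+2C_0)$, its clock is at most $t^*-\lambda t^*/2+2P\eta_+\le t^*-1$. Hence $G(x)\ge c$.
- Otherwise $W=\nu we_S^\top$ with $|w|\ge1/2$. For $z\notin S$, pairing with the unit matrix $we_S^\top/|w|$ gives $\operatorname{dist}(W,\mathcal K_z)\ge\nu/4$. At least half of all values $z$ lie outside $S$, so $\mathbb E_z\Pi_z(W)\ge\nu^2/64$.

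The excess risk is therefore at least $c/Z$. Replace $f(x,z)$ by $\varrho^2f(x/\varrho,z)$, where $\varrho=R/(t^*+1)$. This preserves smoothness and multiplies the iterates and the Lipschitz constant by $\varrho$. Assumptions 1 and 2 hold for large $J$, and the excess risk is at least $c/(ZJ^2)$. ∎

## C Generalization Analysis Above the Threshold

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit.

### C.1 Proof of Theorem 2(ii)

Let $\Delta$ be the maximum delay, so at most $\Delta+1$ jobs are in flight. Choose $L'<L$ and an admissible $y$ with

$$\Xi:=Q(y)-\frac2{L'}\sum_k\eta_ky_k^2>0.$$

Fix an index $s>0$ that some job reads and before which every sample has been used. Shift $y$ so that every job in its support satisfies $j_0\le r(k)\le k<j_0+q'$, where $j_0>s+\Delta$ and $q'$ is a multiple of $q$. By admissibility, $y_k=\hat y_{r(k)}$ for a sequence $\hat y$ that vanishes at unread indices. Repeat $\hat y$ with period $q'$ over $n$ blocks, ending at $J=j_0+nq'-1$.

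Set $u_s=-1$. For $j_0\le j\le J$, define recursively

$$u_j=\lambda_jw_j,\qquad\lambda_j=L'\frac{\mathrm i\theta\hat y_j}{1+\mathrm i\theta\hat y_j},$$

and set all other $u_j$ to zero. Since $\operatorname{Re}\lambda_j=|\lambda_j|^2/L'$, (A2) holds with equality.

We have $w_{j_0}>0$. By periodicity and linearity, each block multiplies $w$ by the same complex number $\mu$. In a block started at $w=1$, we have $u_j=\mathrm iL'\theta\hat y_j+O(\theta^2)$. Lemma 1 and the equality in (A2) give

$$|\mu|^2=1+L'^2\theta^2\,\Xi+O(\theta^3).$$

Fix $\theta>0$ small enough that $|\mu|>1$. Take $n=\Theta(\log N)$ with $|w_{J+1}|\ge N^4$, and divide all vectors by $|w_{J+1}|$. The result is an amplifier with $p_j=|\mu|^{\min\{j-J,0\}/q'}$. Here $Z=O(1)$ and $J=\Theta(\log N)$, so Lemma 2 proves the claim. ∎

### C.2 Proof of Theorem 3(ii)

Since $\eta L(2P-1)>2$, we can choose $L'<L$ and $h_*$ with

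$$\frac1{\eta L'}-(P-1)<h_*<\frac12.$$

Let $s=\Delta+1$, $j_0=s+\Delta+1$ and $\theta=c_3/\Delta$, for a small constant $c_3$. All $P$ initial jobs are delivered before time $s$. Put $\hat w_j=-\eta\sum_{i<j}u_i$ and $u_s=-1/\eta$. For $j_0\le j\le J$, define

$$\eta u_j=\frac{\hat w_j}{h_j-\mathrm i/\theta},\qquad h_j=\begin{cases}1/(\eta L'),&j<j_0+\Delta,\\h_*,&j\ge j_0+\Delta.\end{cases}$$

All other $u_j$ are zero. These vectors do not depend on the schedule.

Each iterate after $x_0$ is read exactly once. Hence $w_j=\hat w_j+\eta\sum_{i\in I_j}u_i$, where $I_j\subseteq[j-\Delta,j-1]$ lists the reads of the other $P-1$ workers. For $j_0\le j\le J$, condition (A2) becomes

$$h_j+\sum_{i\in I_j}\operatorname{Re}(u_i/u_j)\ge\frac1{\eta L'}.$$

The index $s$ is not in $I_j$, and every nonzero ratio is $1+O(\Delta\theta)$. For $j<j_0+\Delta$, the sum is therefore nonnegative. For later $j$, it is $P-1+O(Pc_3)$. So (A2) holds if $c_3$ is small.

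Next,

$$|\hat w_{j+1}|^2=\Big(1+\frac{1-2h_j}{h_j^2+\theta^{-2}}\Big)|\hat w_j|^2.$$

The first $\Delta$ steps change the length by a bounded factor. Every later step multiplies it by the same number $\mu=1+\Theta(\Delta^{-2})$. Take $J=\Theta(\Delta^2\log N)$ with $|\hat w_{J+1}|\ge N^4/\eta$, and divide all vectors by $|\hat w_{J+1}|$. This gives an amplifier with $p_j=\mu^{\min\{j-J,0\}}$, $Z=O(\Delta^2)$, and $C_0$ independent of $\Delta$. Lemma 2 yields the bound.

We used the delay bound only for jobs that read $x_0,\dots,x_J$. For memoryless workers, it fails with probability at most $(J+P)e^{-\Delta/P}$. This is $o(1)$ for the stated $\Delta$. ∎

## D Convergence Analysis of the Straggler Schedule

We prove Theorem 4. Within a round, an admissible $y$ has $y_0=y_\Delta$. The quotient in (3) is largest when the other entries are equal. So $\Lambda_0/\eta$ is the top eigenvalue of

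$$\begin{pmatrix}2&\sqrt{(\Delta-1)/2}\\\sqrt{(\Delta-1)/2}&1\end{pmatrix},$$

which is $(3+\sqrt{2\Delta-1})/2$.

*Step 1) Convergence.* Index one round from zero and write $h_j=\nabla\Phi(x_j)$. For $j<\Delta$, co-coercivity gives $\langle h_{j+1},h_j-h_{j+1}\rangle\ge0$. Hence

$$\|h_j-h_{j+1}\|^2\le\|h_j\|^2-\|h_{j+1}\|^2.\tag{14}$$

Each fast step lowers $\Phi$ by at least $\frac34\eta\|h_j\|^2$. The last step raises it by at most

$$\eta\|h_\Delta\|\|h_0\|+\tfrac\eta4\|h_0\|^2\le\tfrac\eta2\big(\|h_0\|^2+\|h_1\|^2+\|h_2\|^2\big).$$

So the round lowers $\Phi$ by at least $\frac\eta4\sum_{j<\Delta}\|h_j\|^2$. The round uses $h_0$ twice, and the gradient bound in (i) follows. Lemma 1 with $\delta_k=x_k-x^*$, for a minimizer $x^*$ of $\Phi$, then gives

$$2\eta\sum_k\big(\Phi(x_{r(k)})-\Phi^*\big)\le(1+4L\Lambda)\|x_0-x^*\|^2.\tag{15}$$

This proves (i). The lower bound in (ii) follows from Theorem 2, so it remains to prove the upper bound.

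*Step 2) Variation of the gradient.* Let $V=\|h_0\|^2-\|h_\Delta\|^2$. For $0\le i<k\le\Delta$, convexity gives

$$\sum_{j=i}^{k-1}\langle h_i,h_j\rangle\ge\frac{\Phi(x_i)-\Phi(x_k)}\eta\ge\sum_{j=i}^{k-1}\langle h_{j+1},h_j\rangle\ge(k-i)\|h_\Delta\|^2.$$

Thus the average of $\|h_j-h_i\|^2$ over $i\le j<k$ is at most $2V$. Some such $j$ with $j+1\ge(i+k)/2$ has $\|h_j-h_i\|\le2\sqrt V$. By (14), $\|h_{j+1}-h_i\|\le3\sqrt V$. Replacing $i$ by $j+1$ at least halves $k-i$. Iterating gives

$$\|h_k-h_0\|^2\le9\log_2^2(2\Delta)\,V.\tag{16}$$

For $e=h_{\Delta+1}-h_\Delta$, co-coercivity gives $\langle e,h_0\rangle\le-\|e\|^2/(\eta L)$. Therefore

$$\|h_{\Delta+1}\|^2-\|h_\Delta\|^2\le2\|e\|\|h_\Delta-h_0\|-\frac{\|e\|^2}{\eta L}\le\eta L\|h_\Delta-h_0\|^2\le\frac V2.$$

So each round lowers the squared gradient norm by at least $V/2$. Let $k^-$ denote the first job of the round containing $k$. Summing (16) over rounds, for every barrier $n$ we get

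$$\sum_{k\ge n}\|v_k-v_{k^-}\|^2\le C\|\nabla\Phi(x_n)\|^2.\tag{17}$$

This step does not require $\Phi$ to have a minimizer.

*Step 3) Comparison with the population run.* Let $x'$ be the run on $F$. Its values and gradient norms are nonincreasing across barriers. By (15), $F(x'_n)-F^*=O(1/n)$ at barriers. The descent bound of Step 1, summed over the second half of the run, then gives $\|\nabla F(x'_n)\|=O(1/n)$.

Put $\delta_k=x_k-x_k'$. The difference of the directions is $g_k=u_k+e_k$ as in (6), where $e_k=(\nabla F_{\mathcal S}-\nabla F)(x'_{r(k)})$. Since $x'$ is deterministic, $\mathbb E\|e_k\|^2\le M^2/N$. Induction gives $(\mathbb E\|\delta_k\|^2)^{1/2}\le2^kM/(L\sqrt N)$. At a barrier $n=\frac14\log_2N+O(1)$, we obtain

$$\mathbb E\|\delta_n\|^2=O(N^{-1/2}),\qquad\mathbb E\|\nabla F_{\mathcal S}(x_n)\|^2=O(1/n^2).$$

Apply Lemma 1 from time $n$. Every edge joins a fast job $k$ to the slow job of its round, whose direction difference is $g_{k^-}$. Since $2\langle g_k,g_{k^-}\rangle\le3\|g_k\|^2+\|g_k-g_{k^-}\|^2$, the quadratic term is at most

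$$\frac{2\eta}L\sum_k\|g_k\|^2+\eta^2\sum_k\|g_k-g_{k^-}\|^2.$$

By (17) for both runs, the last sum has expectation $O(1/n^2)$.

Take a barrier $K\asymp N^{1/4}$, and let $D^2=\max_{n\le k\le K}\mathbb E\|\delta_k\|^2$. By (6) and Cauchy–Schwarz,

$$D^2\le\frac C{n^2}+\frac{2\eta KM}{\sqrt N}\Big(D+\frac M{L\sqrt N}\Big).$$

So $D=O(1/\log N)$ by (7). Inequality (10) now gives $\mathbb EF(x_K)-F^*=O(1/\log^2N)$. ∎
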